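# Pairwise Stability without Sorting: Logistic Rankings Cost the Entropy of the Scores, up to O(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon showed that QuickSort, run on independent logistic comparisons, returns a ranking in which every pair is ordered with exactly its logistic probability. The algorithm does not know the scores, never asks about a pair twice, and is symmetric under reversal. It spends order $n\log n$ comparisons on $n$ items. We determine how many comparisons these guarantees require, for every multiset of scores, up to an additive $O(n)$.

Round the scores down to integers, let $n_b$ be the resulting multiplicities, and put $H=\sum_b n_b\log_2(n/n_b)$. We construct an algorithm with all the guarantees above that asks at most $H+O(n)$ comparisons in expectation. Conversely, every algorithm with exact logistic pair probabilities needs at least $\max\{n-1,\,H-8n\}$ comparisons in expectation when the scores are assigned to the items in random order, even if it may repeat questions.

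In particular, $\Theta(n)$ comparisons are necessary and sufficient for bounded scores. The saving comes from a two-pivot step that shuffles a whole block of items without biasing any pair.

## 1 Introduction

Answers to comparison questions are noisy and often cyclic, so turning them into a ranking can be expected to distort them. Ailon [1] found that in the logistic model no distortion is needed. Suppose that $u$ beats $v$ with probability
$$p_{uv}=\frac{e^{s(u)}}{e^{s(u)}+e^{s(v)}},$$
where $s$ is an unknown score function. Then QuickSort places $u$ before $v$ with probability exactly $p_{uv}$, whatever other items are present. For pair probabilities strictly between 0 and 1, this logistic form is equivalent to the two axioms of [1], pairwise stability and the pivot condition.

We ask what those axioms cost. If the scores are far apart, the answers are almost deterministic and any such algorithm has to sort. If the scores are close, as they are when human judgments are truly uncertain, the sorting bound does not apply. QuickSort nevertheless makes at least $n\log_2 n-O(n)$ comparisons on every input. The obvious shortcut is to stop early and shuffle a block of similar items. This pulls their pair probabilities toward $1/2$, and exactness is lost.

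We show that the shortcut can be made exact, and we find its limit. Let $H$ be the score entropy defined in the abstract.

- **A lower bound (Theorem 3.1).** Exact logistic pair probabilities require $\max\{n-1,\,H-8n\}$ expected comparisons, averaged over the assignments of the given scores to the items.
- **A simple model (Theorem 4.1).** A two-pivot QuickSort that sometimes shuffles its middle block is exact for all scores. It asks at most $8e^{\Delta}n$ expected comparisons when the scores lie in an interval of length $\Delta$.
- **A matching upper bound (Theorem 5.1).** A refinement is exact for all scores and asks at most $H+O(n)$ expected comparisons. The implied constant is absolute.

Like QuickSort, both algorithms know nothing about the scores, are symmetric, and ask each pair at most once. The last restriction matters, because a person who is asked the same question twice does not give two independent answers. It is also the main obstacle: comparisons used to choose a good pivot cannot be replaced by fresh ones afterwards. Lemma 5.1 shows when they can be reused without bias.

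## 2 Sampling Rankings in Context

Let $V$ be a set of $n$ items with scores $s:V\to\mathbb R$, and write $\alpha_u=e^{s(u)}$. The probabilities $p_{uv}=\alpha_u/(\alpha_u+\alpha_v)$ are those of Zermelo [15] and of Bradley and Terry [5]. As in [1], $u\prec v$ means that $u$ is ranked before $v$. We write $\log$ for the base 2 logarithm and $h$ for the binary entropy function.

**Definition 2.1** *A* sampler *is a randomized algorithm that is given $V$ but not $s$. It asks comparisons adaptively, halts almost surely, and outputs a ranking of $V$. A question about $\{u,v\}$ is answered "$u$ beats $v$" with probability $p_{uv}$, independently of the past. The sampler is*

- stable *if $\Pr[u\prec v]=p_{uv}$ for all $s$ and all $u\ne v$;*
- read-once *if it never asks about the same pair twice;*
- symmetric *if its output under $-s$ is distributed as the reverse of its output under $s$.*

*Its* cost *at $s$ is the expected number of questions.*

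**The QuickSort model.** QuickSort on inconsistent comparisons was analyzed by Ailon, Charikar and Newman [2] and by Ailon and Mohri [3]. By [1], it is a stable, symmetric, read-once sampler of cost $O(n\log n)$. Maystre and Grossglauser [10] use its stability to bound rank displacements in active learning. We know of no published improvement on its cost as a stable sampler, and of no published score-dependent lower bound.

**Sorting with equal keys.** The closest classical results concern multisets. Munro and Spira [11] showed that sorting a multiset takes $\sum_b n_b\log(n/n_b)\pm O(n)$ comparisons, where the $n_b$ are the multiplicities. Following Sedgewick and Bentley, Wild [14] showed that median-of-$k$ QuickSort approaches this bound as $k$ grows, on inputs with many duplicates. Those algorithms see noiseless answers and are told when two keys are equal. Here there is no answer "equal", the scores may all be distinct, and arbitrarily small score differences must be reproduced exactly. We borrow two devices from this literature, two pivots (see [4]) and pivots chosen from growing samples (see [9]).

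**Exact simulation.** Producing exact probabilities from coins of unknown bias goes back to von Neumann [13]; see Nacu and Peres [12]. Our shuffling test, like his, checks whether two identically biased coins differ. Fotakis, Kalavasis and Tzamos [6] use repeated comparisons to draw a single item with probability exactly proportional to $\alpha_u$. These methods toss the same coin many times, which a read-once sampler cannot do.

## 3 An Entropy Lower Bound for Pairwise-Stable Sampling

**Definition 3.1** *The* bin *of an item $u$ is $\lfloor s(u)\rfloor$. If $B\subseteq V$ has $m$ items, of which $m_b$ lie in bin $b$, its* score entropy *is*
$$H(B)=\sum_b m_b\log(m/m_b).$$

A *relabeling* of $s$ is $s\circ\gamma$ for a permutation $\gamma$ of $V$. Averaging over relabelings prevents a sampler from having the right order built in. It changes nothing for a sampler that treats all item names alike.

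**Theorem 3.1** *For every stable sampler and every $s$, the cost averaged over the relabelings of $s$ is at least $\max\{n-1,\,H(V)-8n\}$.*

*More generally, suppose only that on every relabeling of $s$, the sampler ranks any item $v$ before any higher-scored item $u$ with probability at most $Kp_{vu}$. Then the averaged cost is at least $H(V)-(6+2K)n$.*

**Proof** We prove the second statement first. Number the nonempty bins $1,\dots,q$ from highest to lowest, and let $n_1,\dots,n_q$ be their sizes. Distinguish one of the $n$ scores in each bin. Now deal the scores to the items in uniformly random order. Let $\beta(u)$ be the number of the bin of $u$, and let $z_j$ be the item that receives the distinguished score of bin $j$. Writing $\operatorname{Ent}$ for Shannon entropy,
$$\operatorname{Ent}(\beta)=\log\frac{n!}{\prod_j n_j!}\ge H(V)-n\log e .$$

Let $\pi$ be the output. The internal randomness of the sampler is independent of $\beta$. Given that randomness, the possible answer strings form a prefix-free set and determine $\pi$. Hence the mutual information between $\beta$ and $\pi$ is at most the averaged cost. It remains to bound $\operatorname{Ent}(\beta\mid\pi)$.

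The unordered set $Z=\{z_1,\dots,z_q\}$ has entropy at most $n$. Put
$$D_u=1+|\{z\in Z: z\prec u\}|-\beta(u).$$
Then $\pi$, $Z$ and $(D_u)_{u\in V}$ determine $\beta$. Moreover,
$$|D_u|\le 1+|\{j<\beta(u):u\prec z_j\}|+|\{j>\beta(u):z_j\prec u\}| .$$
The scores of $u$ and $z_j$ differ by at least $|j-\beta(u)|-1$, and $\sum_{t\ge0}(1+e^t)^{-1}<1$. Therefore $\mathbb E|D_u|\le1+2K$. Comparing the law of $D_u$ with the distribution $2^{-|d|}/3$ on $\mathbb Z$ gives $\operatorname{Ent}(D_u)\le\log3+1+2K$. The averaged cost is thus at least
$$H(V)-(\log e+1+\log 3+1+2K)n\ \ge\ H(V)-(6+2K)n.$$

A stable sampler satisfies the hypothesis with $K=1$. To get the bound $n-1$, suppose that some transcript and output have positive probability while the graph of asked pairs is disconnected. Add a constant $t$ to the scores in one component. This does not change the probability of that transcript and output. Fix one item inside the component and one outside. As $t\to+\infty$ or as $t\to-\infty$, the logistic probability of the order in which they were output tends to zero. This contradicts stability. ∎

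## 4 Two Pivots and a Shuffle

Our samplers are built from two kinds of recursive step on a set $B$.

A **one-pivot step** with pivot $v$ is the step of QuickSort. Compare every other item with $v$, and let $L$ and $R$ be the sets of winners and losers. Rank both recursively and output $L\prec v\prec R$.

A **two-pivot step** with pivots $v\neq w$ is the following.

1. Compare $v$ with $w$, and compare every other item with both.
2. Let $L$, $M$ and $R$ be the sets of other items that beat both pivots, exactly one, and neither. The *type* of an item of $M$ is the pivot that it beats.
3. If $|M|\ge2$, pick two distinct items of $M$ uniformly at random. If their types differ, order $M$ uniformly at random. Otherwise rank $M$ recursively.
4. Rank $L$ and $R$ recursively. Output
$$L\ \prec\ \text{winner of }\{v,w\}\ \prec\ M\ \prec\ \text{loser of }\{v,w\}\ \prec\ R.$$

**Lemma 4.1** *Either step, with fixed pivots and with stable read-once samplers for the recursive calls, is a stable read-once sampler.*

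**Proof** No pair is asked twice, since pivots do not enter recursive calls.

Consider two non-pivots $u,u'$, and put $x=\alpha_u$ and $y=\alpha_{u'}$. If they enter the same recursive call, they are ordered there with odds $x:y$. It suffices to show that the odds are also $x:y$ when the step itself settles their order.

For a one-pivot step this is the computation of [1]. With $a=\alpha_v$, the two orders are settled with probabilities $xa/((x+a)(y+a))$ and $ya/((x+a)(y+a))$. Pairs containing $v$ are compared directly.

For a two-pivot step put $a=\alpha_v$, $b=\alpha_w$ and $Q(x)=(x+a)(x+b)$. The item $u$ falls in $L$, $M$, $R$ with respective probabilities
$$\frac{x^2}{Q(x)},\qquad \frac{x(a+b)}{Q(x)},\qquad\frac{ab}{Q(x)} .$$
Given $u\in M$, its type is $v$ with probability $b/(a+b)$, *whatever its score is*. So given the partition $(L,M,R)$, the types are independent and identically distributed. Whenever $|M|\ge2$, the shuffle therefore has conditional probability
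$$\rho=\frac{2ab}{(a+b)^2}.$$

The step settles $u\prec u'$ in four cases: $(u,u')$ lies in $L\times M$, in $L\times R$, in $M\times R$, or in $M\times M$ with a favorable shuffle. Their total probability, multiplied by $Q(x)Q(y)$, is
$$x^2y(a+b)+x^2ab+x(a+b)ab+\tfrac{\rho}{2}\,xy(a+b)^2
= x\,\big[(a+b)(xy+ab)+ab(x+y)\big].$$
The bracket is symmetric in $x$ and $y$, so the odds are $x:y$.

Next, $u\prec v$ holds exactly when $u\in L$, or when $u\in M$ and $w$ beats $v$. This has probability
$$\frac{x^2}{Q(x)}+\frac{x(a+b)}{Q(x)}\cdot\frac{b}{a+b}=\frac{x}{x+a}.$$
The pair $\{u,w\}$ is handled in the same way, and $\{v,w\}$ is compared directly. ∎

The saving has a simple form. The probability that $u$ lands in $M$ and that $M$ is not passed to a recursive call is at least
$$\rho\,\frac{x(a+b)}{Q(x)}=\frac{2xab}{(x+a)(x+b)(a+b)}=:c(u,v,w). \tag{1}$$
This is exactly the probability that the comparisons among $u,v,w$ form a cycle. If $g_1,g_2,g_3$ are the three score gaps and $g$ is the largest, then $c=1/\big(4\prod_i\cosh(g_i/2)\big)$ and $g_1+g_2+g_3=2g$. Hence
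$$\tfrac14e^{-g}\le c(u,v,w)\le2e^{-g}. \tag{2}$$

Let $\mathrm{TP}$ be the sampler that performs a two-pivot step, with uniformly random pivots, on every set of at least two items.

**Theorem 4.1** *The sampler $\mathrm{TP}$ is stable, symmetric and read-once. If the scores lie in an interval of length $\Delta$, its cost is at most $8e^\Delta n$.*

**Proof** It is stable and read-once by Lemma 4.1 and induction. Reversing all answers exchanges $L$ with $R$, exchanges the positions of the pivots, and flips every type, which leaves the test in step 3 unchanged. This gives symmetry.

A call asks fewer than two questions per item. By (1) and (2), each call containing a given item is the last such call with probability at least $e^{-\Delta}/4$. So each item takes part in at most $4e^\Delta$ calls in expectation. ∎

## 5 The New Ranking Model

To match Theorem 3.1, almost every comparison must yield a full bit of information. Most steps should therefore use one pivot near the median, with two-pivot steps reserved for sets containing many similar items. Both decisions require looking at comparisons that may be needed again later.

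A read-once sampler can be viewed as reading the edges of a random tournament $T$ drawn in advance. It stores its answers, so looking at an edge again requires no new question. Let $T_{uv}$ be the indicator that $u$ beats $v$. Let $d(T)=(d_u)_u$ be the vector of *win counts*, $d_u=\sum_{v\ne u}T_{uv}$. It is classical that $d(T)$ is a sufficient statistic for the scores, and we use this as follows.

**Lemma 5.1** *Let $A_1,\dots,A_\ell$ be stable read-once samplers on the same set. Suppose that a procedure inspects $T$ and selects index $j$ with a probability $\lambda_j(d(T))$ that depends on $T$ only through its win counts. Then running the selected sampler on the same tournament $T$, with fresh internal randomness, is stable.*

**Proof** The probability of $T$ is $\prod_u\alpha_u^{d_u}\big/\prod_{\{u,v\}}(\alpha_u+\alpha_v)$. For a read-once sampler, let $f_{uv}(T)=\Pr[u\prec v\mid T]$. Stability says that
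$$\sum_T\big(f_{uv}(T)-T_{uv}\big)\prod_z\alpha_z^{d_z(T)}=0$$
for all positive $\alpha$ and all $u\ne v$. A polynomial vanishes on the positive orthant if and only if its coefficients vanish. So stability is equivalent to
$$\sum_{T:\,d(T)=d}\big(f_{uv}(T)-T_{uv}\big)=0\qquad\text{for all }d,u,v.$$
For each $d$, multiply the identity for $A_j$ by $\lambda_j(d)$ and sum over $j$. ∎

We now define the sampler $\mathrm{ES}$ (for *entropy sampler*) on a set $B$ of size $m$. All of its recursive calls are to $\mathrm{ES}$.

1. If $m\le3$, run QuickSort.
2. Otherwise, look at the three comparisons within a uniformly random triple of $B$. If they form a cycle, perform a two-pivot step with an independent, uniformly random pair of pivots.
3. If they do not form a cycle, let $k=\lceil m^{1/3}\rceil$ and draw $k$ candidates from $B$. For each candidate, draw $k$ opponents from the rest of $B$ and record the fraction that it beats. All draws are uniform and independent. Perform a one-pivot step with the first candidate whose fraction is nearest to $1/2$.

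The comparisons inspected in order to choose the step and its pivot are called *probes*. A call makes $O(m^{2/3})$ probes.

**Theorem 5.1** *The sampler $\mathrm{ES}$ is stable, symmetric and read-once. There is an absolute constant $C_0$ such that its cost is at most $H(V)+C_0n$ for every $V$ and every $s$.*

**Proof (of Theorem 5.1, except the cost):** Let $\tau$ be the fraction of cyclic triples in the tournament on $B$. A non-cyclic triple has exactly one item that beats the other two. This gives the formula of Kendall and Babington Smith [7],
$$\tau\binom m3=\binom m3-\sum_{u\in B}\binom{d_u}2, \tag{3}$$
where wins are counted within $B$. Given the tournament and the candidates, the numbers of wins recorded in step 3 are independent binomials with parameters $k$ and $d_u/(m-1)$. So the law of the chosen step and pivots depends only on the win counts. Stability follows from Lemmas 4.1 and 5.1 by induction on $m$.

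Reversing all answers changes neither the cycle test nor the distance of a fraction from $1/2$. Symmetry follows as in Theorem 4.1. Since answers are stored, the sampler is read-once. ∎

For the cost we need to know that step 3 finds a good pivot. Put $y_u=d_u/(m-1)-1/2$. A one-pivot step with pivot $v$ is *balanced* if $|y_v|\le2/5$. In that case both $L$ and $R$ have size between $(m-1)/10$ and $9(m-1)/10$. From now on, $C$ denotes absolute constants that may change from line to line.

**Lemma 5.2** *On any fixed tournament with $m\ge6$ items, the pivot $v$ selected by the rule in step 3 satisfies*
$$\Pr\big[|y_v|>2/5\big]\le Cm^{-1/4},\qquad \mathbb E\,y_v^2\le C\big(\tau^{2/3}+m^{-1/4}\big).$$

**Proof** Let $\eta$ be the largest error among the $k$ estimated win fractions. Hoeffding's inequality and a union bound give $\mathbb E\eta^2\le C\log(2k)/k\le Cm^{-1/4}$. Every candidate $u$ satisfies
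$$|y_v|\le|y_u|+2\eta. \tag{4}$$

At most $2j+1$ items have $j$ or fewer wins, as one sees by counting the games among them. The same holds for losses. Taking $j=(m-1)/8$, at least $(m-3)/2\ge m/4$ items have $|y_u|\le3/8$. By (4), $\Pr[|y_v|>2/5]\le(3/4)^k+\Pr[\eta>1/80]\le Cm^{-1/4}$.

For the second bound, sort the win counts as $d_0\le\dots\le d_{m-1}$. The partial sums $S_j=\sum_{i\le j}(d_i-i)$ are nonnegative, again by counting games (this is Landau's condition [8]), and $S_{m-1}=0$. Summation by parts gives $\sum_i d_i(d_i-i)=-\sum_{j<m-1}(d_{j+1}-d_j)S_j\le0$. Together with (3),
$$\sum_i(d_i-i)^2\le\sum_i i^2-\sum_i d_i^2=2\tau\binom m3\le\frac{\tau m^3}3 .$$

Put $t=\tau^{1/3}+k^{-1/2}$, so that $tm\ge1$. We may assume $t\le1/2$, since otherwise the claim is trivial. At least $2tm-1$ indices $i$ lie within $tm$ of $(m-1)/2$. At most $\tau m/(3t^2)\le tm/3$ indices have $|d_i-i|>tm$. So at least $tm/2$ items have $|y_u|\le4t$. The candidates miss all of them with probability at most $e^{-\sqrt k/2}$. Now apply (4). ∎

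## 6 Counting the Comparisons

A nearly even split asks $m-1$ questions and lowers the score entropy by almost $m$. The shortfall comes from items whose scores are near that of the pivot, and from the unevenness of the split. We must show that these losses total $O(n)$ over all levels of the recursion together.

**Proof (of the cost bound in Theorem 5.1):** Fix $s$. Let $\delta\le10^{-3}$ be a small absolute constant, to be chosen in Step 5, and let $m_0$ be sufficiently large in terms of $\delta$. Constants written $C$ do not depend on $\delta$ or $m_0$. Constants in $O(\cdot)$ may depend on both, but on nothing else.

A call is *large* if its set $B$ has size $m\ge m_0$. The remaining calls work inside disjoint sets of size less than $m_0$, so they ask at most $m_0n$ questions in total. For a quantity $X$ attached to each large call, write
$$\langle X\rangle=\mathbb E\sum_{\text{large calls}}X .$$
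There are at most $n$ large calls. Inside $\langle\cdot\rangle$ we may replace $X$ by its conditional expectation given the history, either at the start of the call or just after its probes.

The *children* of a call are $L$ and $R$, together with $M$ if it is ranked recursively. For a set function $F$ with $F(\emptyset)=0$, let
$$\nabla F=\sum_{\text{children }B'}F(B')-F(B).$$
These differences telescope, so
$$\langle-\nabla H\rangle\le H(V),\qquad\text{and}\qquad |\langle\nabla F\rangle|\le 2n\ \text{ if }\ 0\le F(B)\le 2|B|\text{ for all }B. \tag{5}$$

**Step 1: Probes are negligible.** An item becomes *marked* when it takes part in a probe. Let $r$ be the number of marked items in $B$ at the start of the call, and let $r'\le r+Cm^{2/3}$ be the number after its probes. Until the partition begins, every previously read pair inside $B$ has both items marked. The unread pairs are still independent logistic comparisons, given the history. Put
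$$\varepsilon=m^{4/5}+r\,m^{1/8}.$$
Since $2/3+1/8<4/5$, we have $r'\log m=O(\varepsilon)$. We claim that
$$\langle\varepsilon\rangle=O(n). \tag{6}$$

By (3) and convexity, $\tau\le1/2$ when $m\ge5$. By Lemma 5.2, each large call therefore performs a balanced one-pivot step with conditional probability at least $1/4$. Consequently, from any time on, an item belongs in expectation to at most four large calls with sizes in any one interval $\big((10/9)^j,(10/9)^{j+1}\big]$.

Charge $m^{-1/5}$ to each item of each large call. Summing a geometric series gives $\langle m^{4/5}\rangle=O(n)$. In the same way, a mark created in a call of size $m$ contributes $O(m^{1/8})$ in expectation to the terms $rm^{1/8}$ of later calls. Thus $\langle rm^{1/8}\rangle=O(\langle m^{2/3+1/8}\rangle)=O(n)$, which proves (6).

Lemma 5.2 and (6) also give
$$\langle m\,\mathbf 1[\text{unbalanced one-pivot step}]\rangle=O(n). \tag{7}$$

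**Step 2: Crowded calls pay for themselves.** A large call is *crowded* if $r>\delta m/4$ or if some bin contains at least $\delta m$ items of $B$. Otherwise it is *sparse*.

Suppose that $r\le\delta m/4$ and that some bin contains at least $\delta m$ items. With probability at least $\delta^5/C$, the probed triple consists of previously unmarked items of that bin, it is cyclic, and the two pivots are further unmarked items of that bin. Here we used (2) with $g\le1$. On this event all comparisons with the pivots are fresh. By (1) and (2), each other item of the bin then enters no child with probability at least $1/(4e)$.

So in expectation at least $\delta^6m/C$ items enter no child of this call. This happens to each item at most once in the whole run. The other crowded calls have $m<4r/\delta$. With (6), we get
$$\langle m\,\mathbf 1[\text{crowded}]\rangle=O(n). \tag{8}$$

**Step 3: Regular calls.** Define
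$$\Xi(B)=\frac1m\sum_b m_b^2,\qquad W_B(t)=\sum_{u\in B}e^{-|s(u)-t|/2}.$$
With $\psi(x)=e^{-|x|/2}-\frac12\mathbf 1[x>0]$, define also
$$\Psi^+(B)=\max_t\sum_{u\in B}\psi\big(s(u)-t\big),\qquad \Psi^-(B)=\max_t\sum_{u\in B}\psi\big(t-s(u)\big).$$
These measure how many items are packed near the top and near the bottom of $B$. For nonempty $B$ the maxima exist: each sum is upper semicontinuous in $t$, is positive somewhere, and has nonpositive limits at $\pm\infty$. Fix maximizers $t^+$ and $t^-$. All three of $\Xi,\Psi^+,\Psi^-$ lie in $[0,|B|]$.

A call is *regular* if it is sparse and performs a one-pivot step whose pivot $v$ satisfies
$$t^-+6\le s(v)\le t^+-6. \tag{9}$$
Regularity is decided by the end of the probes. Let $J=\langle m\,\mathbf 1[\text{not regular}]\rangle$. We show that
$$J\le C\delta\,\langle\Xi\rangle+O(n). \tag{10}$$
Crowded calls are covered by (8). Two cases remain.

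*Sparse calls with two pivots.* Given the history at the start of a call, a two-pivot step has probability $\mathbb E\tau$. At most a fraction $3r/m$ of the triples contain a marked item. For the other triples use the upper bound in (2), group the items by bin, and apply $m_am_bm_c\le(m_a^3+m_b^3+m_c^3)/3$. This yields, in every large call,
$$\mathbb E\tau\le C\sum_b(m_b/m)^3+3r/m. \tag{11}$$
In a sparse call it follows that $m\,\mathbb E\tau\le C\delta\,\Xi(B)+3r$.

*Sparse calls with one pivot violating (9).* In a sparse call, summing over bins gives $W_B(t)\le7\delta m$ for all $t$. Since $\Psi^+(B)\ge0$, at most $2W_B(t^+)\le14\delta m$ items have score above $t^+$.

Suppose that $s(v)>t^+-6$. Then at most $21\delta m$ items have score above $s(v)$. Given the probes,
$$\mathbb E|L|\le21\delta m+W_B(s(v))+r'\le29\delta m\le(m-1)/20.$$
By Markov's inequality, the step is unbalanced with conditional probability at least $1/2$. The case $s(v)<t^-+6$ is symmetric. By (7), these calls contribute $O(n)$ to $J$. This proves (10).

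**Step 4: Few items are near a pivot.** The idea is that the items near the pivot end up at the bottom of $L$ or at the top of $R$, and so raise $\Psi=\Psi^++\Psi^-$.

Consider a regular call and condition on the history through its probes. Put $x_u=s(u)-s(v)$ and $W=W_B(s(v))$. The unmarked items join $L$ independently, with probabilities $1/(1+e^{-x_u})$.

Use $t=s(v)$ in the definitions of $\Psi^+(R)$ and $\Psi^-(L)$. This gives
$$\Psi^+(R)+\Psi^-(L)\ge W-1-\tfrac12\big(|\{u\in R:x_u>0\}|+|\{u\in L:x_u<0\}|\big).$$
An unmarked item is counted on the right with probability at most $e^{-|x_u|/2}$. The expectation of the right side is therefore at least $W/2-O(\varepsilon)$.

Next use $t=t^+$ in the definition of $\Psi^+(L)$:
$$\Psi^+(L)\ge\Psi^+(B)-1-\sum_{u\in R}e^{-|s(u)-t^+|/2}.$$
By (9), the expected contribution of an unmarked item to the last sum is at most
$$\frac{e^{(x_u-6)/2}}{1+e^{x_u}}\le e^{-3}e^{-|x_u|/2}.$$
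Hence $\mathbb E\Psi^+(L)\ge\Psi^+(B)-e^{-3}W-O(\varepsilon)$. Symmetrically, $\mathbb E\Psi^-(R)\ge\Psi^-(B)-e^{-3}W-O(\varepsilon)$.

As $1/2-2e^{-3}>1/3$, we obtain $\mathbb E\nabla\Psi\ge W/3-O(\varepsilon)$ in a regular call. In any other call $\nabla\Psi\ge-2m$. By (5) and (6),
$$\langle W\,\mathbf 1[\text{regular}]\rangle\le6J+O(n). \tag{12}$$

In a regular call, let $m_b'$ and $\ell_b$ count the items of bin $b$ in $B\setminus\{v\}$ and in $L$. The entropy wasted on splitting bins is
$$N=\sum_{b:\,m_b'>0}m_b'\,h(\ell_b/m_b').$$
Set $N=0$ in all other calls.

Moving one item to the other side changes $N$ by at most $\log(em)$. At a price of $O(r'\log m)=O(\varepsilon)$, we may thus suppose that the marked items also choose their sides independently with the logistic probabilities. Concavity then bounds $\mathbb EN$ by $\sum_b m_b'h(\bar p_b)$, where $\bar p_b$ is the average probability of joining $L$ in bin $b$. Every item $u$ of that bin satisfies $\min\{\bar p_b,1-\bar p_b\}\le e^{1-|x_u|}$, and $h(p)\le C\sqrt{\min\{p,1-p\}}$. So $\mathbb EN\le CW+O(\varepsilon)$, and (12) gives
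$$\langle N\rangle\le CJ+O(n). \tag{13}$$

**Step 5: Closing the estimates.** A balanced split multiplies $\Xi$ by a constant greater than one, apart from the bins that it cuts. Indeed, $\sum_b m_b'^2\ge\sum_b m_b^2-2m$, and
$$\frac{2\ell_b(m_b'-\ell_b)}m\le2\min\{\ell_b,m_b'-\ell_b\}\le m_b'\,h(\ell_b/m_b').$$
So a balanced regular call satisfies
$$\Xi(L)+\Xi(R)\ge\frac{10}{9m}\sum_b\big(\ell_b^2+(m_b'-\ell_b)^2\big)\ge\frac{10}9\big(\Xi(B)-2-N\big).$$
That is, $\Xi(B)\le9\nabla\Xi+10N+20$. In any other large call, $\Xi(B)\le9\nabla\Xi+10m$. Summing and using (5), (7) and (13),
$$\langle\Xi\rangle\le CJ+O(n).$$

Substituting this in (10) gives $J\le C\delta J+O(n)$. Here $J$ is finite and $C$ does not depend on $\delta$. Choose $\delta$ so that $C\delta\le1/2$. Then
$$J=O(n),\qquad\langle N\rangle=O(n),\qquad\langle\Xi\rangle=O(n). \tag{14}$$

**Step 6: The entropy pays for the rest.** By concavity and nonnegativity of entropy, $H(B)$ is at least the sum of $H$ over any disjoint subsets of $B$. In particular, $-\nabla H\ge0$ in every call. In a regular call, the chain rule for entropy gives
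$$H(B)\ge H(B\setminus\{v\})=H(L)+H(R)+(m-1)\,h\big(\tfrac12+y_v\big)-N .$$
Since $h(\frac12+y)\ge1-4y^2$,
$$m-1\le-\nabla H+N+4my_v^2. \tag{15}$$

By Lemma 5.2, Jensen's inequality and (11), the expectation of $my_v^2\,\mathbf 1[\text{regular}]$, given the history at the start of the call, is at most
$$Cm\Big(\sum_b(m_b/m)^3\Big)^{2/3}+Cm^{1/3}r^{2/3}+Cm^{3/4}.$$
The first term is at most $C\,\Xi(B)$, because the $\ell_3$ norm is at most the $\ell_2$ norm. The other terms are $O(\varepsilon)$, because $m^{1/3}r^{2/3}=(m^{3/4})^{1/3}(rm^{1/8})^{2/3}$. Now (5), (6), (14) and (15) give
$$\langle(m-1)\,\mathbf 1[\text{regular}]\rangle\le H(V)+O(n).$$

This bounds the questions asked in the partitions of regular calls. The partitions of the other large calls ask at most $2J=O(n)$ questions in expectation, and the probes ask $O(\langle\varepsilon\rangle)=O(n)$. ∎

## 7 Comparison of Models

QuickSort, $\mathrm{TP}$ and $\mathrm{ES}$ have the same pair probabilities. All three satisfy pairwise stability and the pivot condition, all three are symmetric, and their scores are fitted to pairwise data by the same logistic regression. They differ in cost. Theorems 3.1 and 5.1 give the best possible dependence on the range of the scores.

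**Corollary 7.1** *Among stable samplers, the smallest worst-case cost over all scores lying in an interval of length $\Delta$ is $n\log\min\{n,1+\Delta\}\pm O(n)$, and is at least $n-1$. The sampler $\mathrm{ES}$ attains this up to $O(n)$ without knowing $\Delta$.*

**Proof** Such scores occupy at most $\min\{n,\Delta+2\}$ bins, so $H(V)\le n\log\min\{n,\Delta+2\}$. Spreading the scores evenly over $q=\min\{n,1+\lfloor\Delta\rfloor\}$ consecutive integers gives $H(V)\ge n\log q-n$. ∎

The number of comparisons made by QuickSort is the sum of the depths in a binary tree on $n$ nodes. It is therefore always at least $\sum_{j\le n}\lfloor\log j\rfloor=n\log n-O(n)$. So $\mathrm{ES}$ never costs more than QuickSort plus $O(n)$, and it can cost much less.

| Scores | QuickSort | $\mathrm{ES}$, and the optimum |
|---|---|---|
| in a fixed bounded interval | at least $n\log n-O(n)$ | $\Theta(n)$ |
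| evenly spread over length $n^\gamma$, $0<\gamma<1$ | at least $n\log n-O(n)$ | $\gamma\,n\log n\pm O(n)$ |
| all gaps tending to infinity | $2n\ln n-O(n)\approx1.39\,n\log n$ | $n\log n\pm O(n)$ |

The new samplers are not designed to reproduce the full ranking distribution of QuickSort or of Plackett–Luce, and we make no claim about their modes. The constant $C_0$ produced by our proof is large, and the best coefficient of $n$ remains open. When all scores are equal, Theorems 3.1 and 4.1 place the optimal cost between $n-1$ and $8n$.
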